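# Optimal Coupling Asymmetry Yields Bounded or Logarithmically Growing Convergence Rates over Multiplex Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymmetric coupling between the layers of a multiplex network can speed up consensus. We determine how large the asymptotic convergence rate $\mathrm{Re}(\lambda_2)$ can become as the number $T$ of layers grows. The interlayer network is arbitrary, and the layers are drawn, with repetition, from a fixed compact library of networks that includes the empty one. If an irreducible component of the library preserves a cone, the optimal rate tends to a finite limit, which we identify. Otherwise it has order $\ln T$. When the library consists of the undirected subnetworks of a connected weighted graph, the rate is bounded exactly when the graph is a path. For every other connected graph it is $(1+o(1))\ln T/\tau_*$, where $\tau_*$ is the least time needed to push the trace of the consensus propagator below one by switching among subnetworks. With symmetric coupling, the same layers never converge faster than the graph itself.

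## 1 Introduction

Consensus, diffusion and synchronization on a network are shaped by the spectrum of its Laplacian. For a multiplex network, whose layers share one set of nodes, the corresponding matrix is the supraLaplacian [1]–[3]. Its eigenvalue $\lambda_2$ of second-smallest real part sets the long-time rate of convergence.

A basic question is how far coupling can raise this rate. Symmetrically coupled undirected layers can outperform each layer alone [1], but not their aggregate [4]. Directed layers can beat the aggregate at an intermediate coupling strength [4], [5]. Song and Taylor [6] made the asymmetry of the coupling a design variable. They showed that strong coupling reduces a multiplex to a weighted average of its layers, and for two layers they gave a criterion for the optimal coupling to be cooperative. Their work leaves the general design problem open. *Given the networks that are available as layers, what is the best rate that any coupling can achieve? Which property of those networks determines it?*

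Here we answer these questions in the limit of many layers. Layers may be directed, and they are chosen with repetition from a compact library that contains the empty network. Let $\Lambda(T)$ be the best rate with at most $T$ layers. We prove that $\Lambda(T)$ either converges to an optimal switching rate or has order $\ln T$, and that invariant cones decide which case occurs. In the second case, if the library generates a full matrix algebra, we bound the leading constant above and below by two thresholds of one trace function. These thresholds coincide for the undirected subnetworks of any connected weighted graph other than a path, giving

$$\Lambda(T)=(1+o(1))\,\frac{\ln T}{\tau_*}.\tag{1}$$

Thus one can only weaken or delete edges, keep every layer undirected, and still make consensus converge at an arbitrarily high rate. The acceleration comes entirely from asymmetric coupling.

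Several earlier lines of work are related. Lifted Markov chains also accelerate mixing with copies of nodes [7], [8], but their transitions between copies may depend on the node, which a multiplex does not allow. Our equations describe the mean of a randomly switched linear system; see [9], [10] for the almost-sure behavior of such systems. Protasov [11] related common invariant cones to the absence of cancellation in averaged matrix products, and Lemma B.3 uses this idea. The role of cones in optimal switching is studied in [12]. Finally, Boyle and Handelman [13] showed that trace conditions are essentially the only obstruction to prescribing the nonzero spectrum of a primitive matrix. Equation (1) is a quantitative result of that kind for supraLaplacians. From this literature we borrow the use of polynomial matrices [14] and of roots of characteristic polynomials [15].

Section 2 defines the model, and Sec. 3 introduces the two types of library. Section 4 states the general theorem, Sec. 5 applies it to subnetworks, and Sec. 6 discusses its scope. Proofs are in the appendices.

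## 2 Model

### 2.1 Consensus with Asymmetric Coupling

Fix $N\ge2$. A Laplacian is a real matrix with nonpositive off-diagonal entries and zero row sums. Given intralayer Laplacians $L^{(1)},\dots,L^{(T)}$ of size $N$ and an interlayer Laplacian $Q$ of size $T$, the model of [6] is

$$\frac{dx}{d\tau}=-\mathbb Lx,\qquad \mathbb L=\mathrm{diag}[L^{(1)},\dots,L^{(T)}]+Q\otimes I.\tag{2}$$

There, $Q=\omega L^{\mathrm I}(\delta)$, with coupling strength $\omega$ and asymmetry $\delta$. We allow every $Q$. The *convergence rate* $\mathrm{Re}(\lambda_2)$ is the least real part of an eigenvalue of $\mathbb L$, after one zero eigenvalue has been removed.

### 2.2 Libraries and Schedules

A *library* $\mathcal F$ is a compact set of $N\times N$ Laplacians with $0\in\mathcal F$. An example is a finite list of networks, each multiplied by a rate-scaling factor $\chi\in[0,1]$. Define

$$\Lambda(T)=\sup \mathrm{Re}(\lambda_2),\tag{3}$$

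where the supremum is over all systems (2) with at most $T$ layers, all belonging to $\mathcal F$.

Laplacians act on the *disagreement space* $\mathbb R^N/\mathbb R\mathbf 1$. Choose a real basis in which all members of $\mathcal F$ are block triangular and each family of diagonal blocks is irreducible. Write $L_{[k]}$ for the $k$th diagonal block of $L$, and put $\tilde L=\bigoplus_kL_{[k]}$. The vectors that are constant within each layer form an invariant subspace of $\mathbb L$. Therefore, counting multiplicities,

$$\mathrm{spec}\,\mathbb L=\mathrm{spec}\,Q\ \cup\ \mathrm{spec}\,\tilde{\mathbb L},\qquad \tilde{\mathbb L}=\mathrm{diag}[\tilde L^{(t)}]+Q\otimes I.\tag{4}$$

A *schedule* runs members $L_1,\dots,L_m$ of $\mathcal F$ for times $s_1,\dots,s_m\geq 0$. Its *duration* is $\sum_js_j$, and its *propagator* is

$$G=e^{-s_1\tilde L_1}\cdots e^{-s_m\tilde L_m}.$$

Since $0\in\mathcal F$, a schedule can be lengthened without changing $G$. The linear span $\mathcal A$ of all propagators is the algebra generated by $I$ and the matrices $\tilde L$.

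We call $\mathcal F$ *full* if $\mathcal A$ contains every real matrix of size $N-1$. By Burnside's theorem, this means that the layers share no nontrivial invariant subspace of the complexified disagreement space.

## 3 Effects of Coupling Asymmetry

### 3.1 The Limit Imposed by Symmetry

Suppose that the layers are undirected and that $w_tQ_{tt'}=w_{t'}Q_{t't}$ for some positive probability vector $w$. This covers symmetric coupling and every mutual coupling of two layers. Then $\mathbb L$ is self-adjoint for the $w$-weighted inner product. Placing the same Fiedler vector of $\overline L=\sum_tw_tL^{(t)}$ in every layer gives the familiar bound

$$\lambda_2\le\lambda_2(\overline L).\tag{5}$$

Such couplings have bounded rates, however many layers are used. Switching among layers over time also gives a bounded rate, because a propagator of duration $s$ satisfies $\|G\|\ge\|G^{-1}\|^{-1}\ge e^{-s\max\|\tilde L\|}$.

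### 3.2 Ordered and Frustrated Libraries

A multiplex averages the propagators of many schedules, and these can cancel. Invariant cones prevent this.

Call block $k$ *ordered* if some closed convex cone, other than $\{0\}$ and the whole space, is preserved by $e^{-sL_{[k]}}$ for all $s\ge0$ and $L\in\mathcal F$. By irreducibility, such a cone contains no line and has nonempty interior. The library is *ordered* if it has an ordered block, and *frustrated* otherwise.

For example, undirected layers supported on one path preserve the cone of states that increase along the path.

On the other hand, a full library is frustrated if some weighted average $\overline L$ of its members has only nonreal eigenvalues among its slowest disagreement modes. Indeed, an invariant cone would be preserved by $e^{-s\overline L}$, by the Trotter product formula. The spectral radius of this map would then be an eigenvalue [16, Ch. 1], which fails for small $s>0$.

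## 4 Theoretical Results

### 4.1 Theory for Many Layers, $T\to\infty$

For an ordered library, define the *optimal switching rate*

$$\sigma=\sup\ \min_{k\text{ ordered}}\ \frac{-\ln\|G_{[k]}\|}{s},\tag{6}$$

where the supremum is over schedules of all durations $s>0$ and $\|\cdot\|$ is the Euclidean operator norm. This rate is finite and nonnegative.

For any library, let $\theta(s)$ be the infimum of $\operatorname{tr}G$ over schedules of duration $s$. It is nonincreasing and positive for small $s$. Put

$$\tau_-=\sup\{s:\theta(s)>0\},\qquad \tau_+=\sup\{s:\theta(s)\ge0\}.\tag{7}$$

These times agree unless $\theta$ vanishes on an interval.

**Theorem 4.1.** *Let $\mathcal F$ be a compact set of Laplacians, directed or undirected, that contains $0$.*

*(a) If $\mathcal F$ is ordered, then $\Lambda(T)\le\sigma$ for all $T$, and $\Lambda(T)\to\sigma$.*

*(b) If $\mathcal F$ is frustrated, then $\Lambda(T)=\Theta(\ln T)$, with constants depending on $\mathcal F$.*

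*(c) If $\mathcal F$ is frustrated and full, then $0<\tau_-\le\tau_+<\infty$ and*

$$\frac1{\tau_+}\le\liminf_{T\to\infty}\frac{\Lambda(T)}{\ln T}\le\limsup_{T\to\infty}\frac{\Lambda(T)}{\ln T}\le\frac1{\tau_-}.\tag{8}$$

### 4.2 Structure of Nearly Optimal Couplings

The upper bound in (8) comes from closed walks. If $Q$ has a large spectral gap, the interlayer network must contain many short closed walks. Their contributions to the trace of $e^{-s\tilde{\mathbb L}}$ cannot cancel before time $\tau_-$.

The lower bound must turn the cancellation of one trace into control of every eigenvalue, with almost no spare layers. It combines three constructions:

1. A waiting time that always takes many steps, although its renewal process has a large spectral gap (Lemma B.2).
2. A correction, using only positive weights, for the randomness of the time spent in each layer (Lemma B.4).
3. A finite graph that converts a traceless average of propagators into nilpotent dynamics (Lemma B.5).

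The resulting interlayer networks are strongly connected and have no reciprocal edges. They are therefore instances of the parametrization in [6] with $\delta=1$, in which every layer still influences every other indirectly.

## 5 Application: Subnetworks of an Undirected Network

Let $\mathcal G$ be a connected undirected graph with positive edge weights, and let $L_e$ be the Laplacian of its weighted edge $e$. The *subnetwork library* is

$$\mathcal F_{\mathcal G}=\Big\{\sum_eu_eL_e:\ 0\le u_e\le1\Big\}.$$

By (5), symmetric coupling of these layers gives a rate of at most $\lambda_2(\mathcal G)$.

The trace of the $N\times N$ matrix $e^{-s_1L_1}\cdots e^{-s_mL_m}$ is the total weight that nodes place on their own initial states. It starts at $N$ and equals $1$ at consensus. Let $\tau_*$ be the infimum of the durations of schedules for which this trace is less than $1$. In the notation of (7), $\tau_*=\tau_+$.

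**Theorem 5.1.** *For the library $\mathcal F_{\mathcal G}$, the rate $\Lambda(T)$ is bounded if $\mathcal G$ is a path. For every other connected weighted undirected graph, $0<\tau_*<\infty$ and*

$$\lim_{T\to\infty}\frac{\Lambda(T)}{\ln T}=\frac1{\tau_*}.$$

The strong-coupling limit of any such strongly connected multiplex is a weighted average of subnetworks [6], so its rate is at most $\lambda_2(\mathcal G)$. Theorem 5.1 therefore gives intermediate coupling optima of unbounded height without any directed layer.

As an example, take the unweighted triangle with edges $1,2,3$. On the disagreement plane, $\tilde L_e=I+R_e$, where the $R_e$ are reflections with sum zero. Run the edge sets

$$\{1\},\ \{1,2\},\ \{2\},\ \{2,3\},\ \{3\},\ \{3,1\}$$

for time $a$ each. The reflection axis turns by $\pi/6$ at each change. If $O$ is this rotation, the propagator is a positive multiple of $-(e^{-aR_1}O)^6$. Its trace is a positive multiple of $-\cos6\vartheta$, where $\cos\vartheta=\cosh a\,\cos(\pi/6)$. Hence

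$$\tau_*\le6\operatorname{arcosh}\frac{\cos(\pi/12)}{\cos(\pi/6)}<2.86.$$

Symmetric coupling cannot exceed the rate $3$, whereas asymmetric coupling exceeds $0.34\ln T$ for all large $T$.

## 6 Discussion

For a compact library containing the empty layer, an invariant cone is the only obstacle to unlimited acceleration by coupling. When a cone is present, static couplings approach the best switching rate on the ordered blocks. Otherwise, they eventually outperform every switching schedule.

The result also bears on the question of cooperation raised in [6]. A layer that receives no influence caps the overall rate at its own. For a frustrated library and large $T$, a nearly optimal coupling therefore has no such layer. Frustration is unaffected by multiplying layers by positive constants, so this holds for any fixed mismatch of timescales.

Our results concern the asymptotic rate. The couplings are finely tuned, and we make no claim about their transients, their robustness, or optimality at small $T$. We also leave the leading constant undetermined for libraries that are not full or have $\tau_-<\tau_+$.

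## Appendix A: Derivation of the Upper Bounds

Let $X$ be the Markov chain on layers with generator $-Q$. Its path on $[0,s]$ is a schedule, whose propagator we denote by $G$. Expanding in the jumps of $X$ gives the Feynman–Kac formula

$$[e^{-s\tilde{\mathbb L}}]_{tt'}=\mathbb E_t\big[G\,\mathbf 1\{X_s=t'\}\big].\tag{A.1}$$

**Lemma A.1.** *If $s>0$ and $\theta(s)>0$, then*
$$\Lambda(T)\le s^{-1}\ln\big(T(1+N/\theta(s))\big).$$

*Proof.* By (A.1), $\operatorname{tr}e^{-s\tilde{\mathbb L}}\ge\theta(s)\operatorname{tr}e^{-sQ}$. Write $\rho=\mathrm{Re}(\lambda_2)$. By (4),
$$NTe^{-s\rho}\ge\theta(s)\,(1-Te^{-s\rho}).$$
Rearranging proves the claim. ∎

This gives the upper bounds in Theorem 4.1(b) and (c).

**Lemma A.2.** *For an ordered library, $\Lambda(T)\le\sigma$.*

*Proof.* For each ordered block, choose an interior point $x_k$ of its cone and a linear functional $y_k$ that is positive on the nonzero points of the cone.

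Suppose that a matrix $B$ preserves this cone and $y_k(Bx_k)=0$. Then $Bx_k=0$. Applying $B$ to $x_k\pm v$ for small $v$ gives $B=0$. By compactness, there is thus $c>0$ such that $y_k(Bx_k)\ge c\|B\|$ for every cone-preserving $B$.

By (6), every propagator of duration $s$ satisfies
$$\sum_{k\text{ ordered}}y_k(G_{[k]}x_k)\ge ce^{-\sigma s}.$$
Take expectations and sum (A.1) over $t'$. This gives $\|e^{-s\tilde{\mathbb L}}\|\ge c'e^{-\sigma s}$ for all $s$, with $c'>0$. Hence $\tilde{\mathbb L}$ has an eigenvalue of real part at most $\sigma$. ∎

## Appendix B: Construction of Interlayer Networks

### B.1 Gadgets and Circuits

Fix $s>0$, a large integer $n$, and $0<b\le\sqrt n$. Put
$$r=n/s,\qquad R=(1-b/n)^{-1}\le2.$$
The substitution $z=r/(r-\lambda)$ maps the half-plane $\mathrm{Re}\,\lambda\le b/s$ onto
$$\Omega=\{z\ne0:\ \mathrm{Re}(1/z)\ge1/R\}.$$
This is the disk with diameter $[0,R]$, with the origin removed. For each fixed integer $q\ge1$,

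$$R^n\le3e^b,\qquad |z|^n|1-z|^q\le C_q\,e^bn^{-q/2}\quad(z\in\Omega).\tag{B.1}$$

The first bound follows from $-\ln(1-x)\le x+x^2$ for $0\le x\le1/2$. For the second, put $v=|1-z/R|$. Then $|z/R|^2\le1-v^2$, so $|z|^n\le R^ne^{-nv^2/2}$, while $|1-z|\le v+2n^{-1/2}$.

A *gadget* is a finite acyclic directed graph with positive edge weights, an entry, and an exit. Some of its other vertices carry layers from $\mathcal F$. We discard vertices that lie on no entry–exit path. The *scalar transfer* and *matrix transfer* of a gadget are

$$\sum_{\text{paths}}(\text{weight})\prod z,\qquad \sum_{\text{paths}}(\text{weight})\prod z(I+z\tilde L/r)^{-1}.$$

The sums run over entry–exit paths, the weight of a path is the product of its edge weights, and the displayed products run in order over its layers.

Transfers multiply in series and add in parallel. Empty layers realize $(p(z),p(z)I)$ for every nonzero polynomial $p$ with nonnegative coefficients. We call this an *idle delay* $p$.

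A *circuit* is a strongly connected directed graph whose edges have been replaced by gadgets, so that every cycle contains a layer. Let $H(z)$ and $\tilde H(z)$ be its adjacency matrices of scalar and matrix transfers, with parallel edges added.

**Lemma B.1.** *Suppose that $z=1$ is the only zero of $\det(I-H(z))$ in $\Omega$, and that $\det(I-\tilde H(z))$ has no zero there. Then the layers of the circuit can be coupled so that $\mathrm{Re}(\lambda_2)>b/s$.*

*Proof.* Let $P_{tt'}$ be the total weight of paths from layer $t$ to layer $t'$ with no layer in between. This matrix is finite, nonnegative and irreducible. Put $D(z)=\mathrm{diag}[z(I+z\tilde L^{(t)}/r)^{-1}]$.

Eliminating an acyclic set of vertices by a Schur complement does not change the determinant of the identity minus a weighted adjacency matrix. We may eliminate either the interiors of the gadgets or all vertices without layers. Hence
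$$\det(I-H)=\det(I-zP),\qquad \det(I-\tilde H)=\det\big(I-D(P\otimes I)\big).$$

The smallest positive zero of the first determinant is $1$, so $P$ has Perron root $1$. Conjugating by the diagonal matrix of its Perron vector makes $P$ stochastic and changes neither determinant.

Set $Q=r(I-P)$. Then
$$Q-\lambda=\frac rz(I-zP),\qquad \tilde{\mathbb L}-\lambda=rD^{-1}\big(I-D(P\otimes I)\big).$$
The zero eigenvalue of $Q$ is simple, so (4) proves the claim. ∎

We turn a fixed schedule of duration $js$, with $j$ a positive integer, into a gadget as follows. Divide it into $jn$ slots of length $1/r$, and put in series the layers active at the starts of the slots. The transfers are

$$\big(z^{jn},\ z^{jn}W(z)\big),\qquad W(z)=\prod_{\text{slots}}(I+z\tilde L/r)^{-1}.\tag{B.2}$$

As $n\to\infty$, $W(z)$ converges uniformly on $|z|\le3$ to $e^{-zs_1\tilde L_1}\cdots e^{-zs_m\tilde L_m}$. In particular, $W(1)\to G$. The Taylor coefficients of $W$ at $1$ belong to $\mathcal A$ and converge.

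### B.2 A Renewal Clock

**Lemma B.2.** *For every integer $m\ge1$ and real $K\ge1$, there is a polynomial*
$$F(\zeta)=\sum_{j=m+1}^{J}F_j\zeta^j,\qquad F_j\ge0,\qquad J=\lceil5m^2K\rceil,$$
*such that $\zeta=1$ is the only solution of $F(\zeta)=1$ in $|\zeta|^m\le K$.*

*Proof.* We use the generating function of permutations with no cycle longer than $m$ [17],
$$S(\zeta)=\sum_jS_j\zeta^j=\exp\Big(\sum_{i=1}^m\zeta^i/i\Big).$$
Its coefficients are positive, and $S_0=\dots=S_m=1$. Differentiation gives $jS_j=S_{j-1}+\dots+S_{j-m}$ for $j\ge m$. Subtracting consecutive identities gives
$$j(S_j-S_{j-1})=-S_{j-m-1}\qquad(j>m),$$
so the coefficients are nonincreasing. The polynomial defined by
$$1-F(\zeta)=(1-\zeta)\sum_{j<J}S_j\zeta^j$$
therefore has the required form.

On $|\zeta|^m\le K$ we have $|S(\zeta)|\ge e^{-mK}$. Comparison with the value of $S$ at $(2K)^{1/m}$ gives
$$\sum_{j\ge J}S_j|\zeta|^j\le2^{-J/m}e^{2mK}<e^{-mK}.$$
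Thus the truncated sum has no zero in this disk. ∎

### B.3 Averages of Propagators

Let $\mathcal C_s$ be the interior, relative to $\mathcal A$, of the convex hull of the propagators of duration $s$.

**Lemma B.3.** *For a frustrated library, $0\in\mathcal C_s$ for all large $s$, and $\mathcal C_s$ is nonempty for every $s>0$.*

*Proof.* We first show that a convex cone $K$ in a direct sum of unordered blocks is a subspace if it is invariant under all propagators. For one block, the closure of $K$ is zero or the whole space. By convexity, the same holds for $K$.

For several blocks, argue by induction. Both the projection of $K$ to the last block and the intersection of $K$ with the kernel of that projection are subspaces. Given $x\in K$, choose $x'\in K$ with the opposite projection. Then $-(x+x')\in K$, and adding $x'$ gives $-x\in K$.

Now consider the convex cone generated by the propagators. Viewed column by column, it lies in such a direct sum and is invariant under left multiplication. It therefore equals $\mathcal A$. So finitely many propagators positively span $\mathcal A$, and $0$ is interior to their convex hull. Lengthening their schedules proves the first claim.

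If $\mathcal C_s$ were empty, a nonconstant affine function on $\mathcal A$ would vanish on all propagators of duration at most $s$. By analyticity in the times $s_j$, it would vanish on all propagators. This contradicts the first claim. ∎

### B.4 Correction of Timing Errors

**Lemma B.4.** *Fix an even integer $q\geq2$ and finitely many pairs $(M,j)$, with $j$ a positive integer and $M\in\mathcal C_{js}$. There is a polynomial $\psi$, independent of $n$, with nonnegative coefficients and $\psi(1)=1$, that has the following property. For all large $n$, each pair has a gadget with $O(n)$ layers and transfers*
$$z^{jn}\psi(z),\qquad z^{jn}\big(\psi(z)M+O(|1-z|^q)\big),$$
*uniformly on $|z|\le2$.*

*Proof.* For a given pair, choose propagators $G_1,\dots,G_p$ of duration $js$ whose convex hull has $M$ in its interior. Then $M$ is a convex combination of them with strictly positive weights, and the vectors $(1,G_i)$ span $\mathbb R\oplus\mathcal A$.

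Let $W_i$ be as in (B.2). The linear maps $\alpha\mapsto\sum_i\alpha_i(1,W_i(1))$ converge to a surjection, so they have convergent right inverses. Starting from the positive weights above, solve successively for the Taylor coefficients at $1$. This gives real polynomials $\alpha_i$ of degree less than $q$ with
$$\sum_i\alpha_i(z)=1,\qquad \sum_i\alpha_i(z)W_i(z)=M+O(|1-z|^q).$$
These polynomials converge as $n\to\infty$, and their limits are positive at $1$. The error bound is uniform by Cauchy's estimates.

Choose a constant $A$ so large that the limits of
$$\beta_i(z)=\alpha_i(z)+\frac Ap(1-z)^q$$
are positive on the real line. Pólya's theorem [18] states that if a real polynomial is positive on $[0,\infty)$, then its product with $(1+z)^d$ has strictly positive coefficients for all large $d$. Fix such a $d$ for the limits. Then $(1+z)^d\beta_i(z)$ has positive coefficients for all large $n$. The same $A$ and $d$ can be used for every pair.

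Take $p$ parallel branches. Branch $i$ is the idle delay $2^{-d}(1+z)^d\beta_i(z)$ followed by the gadget for $G_i$. This has the stated transfers with
$$\psi(z)=2^{-d}(1+z)^d\big(1+A(1-z)^q\big).\qquad ∎$$

### B.5 Cancellation of the Remaining Eigenvalues

Consider a finite weighted directed graph with two kinds of edge. A *plain* edge has transfers $(1,I)$. A *tick* with *label* $M'$ has transfers $(\xi,\xi M')$, where $\xi$ is a variable. Transfers are multiplied by the edge weights and define $H$ and $\tilde H$ as before.

**Lemma B.5.** *Suppose that $\mathcal C_s$ contains $M=U+V$, where $U,V\in\mathcal A$ are nilpotent, and that $0\in\mathcal C_{\ell s}$ for an integer $\ell\ge2$. Then there is a strongly connected graph of this kind, with positive weights, labels in $\mathcal C_s\cup\{I\}$, and no cycle of plain edges, such that*
$$\det(I-H)=1-\xi,\qquad \det(I-\tilde H)=1.$$

*Proof.* Parallel paths of $j$ ticks realize the pair $(\xi^j,\xi^jM')$ in each of the following cases:

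- **$j\ge1$ and $M'$ is close to $M$.** Label one tick $M'$ and the others $I$.
- **$j\ge\ell$ and $M'$ is close to $0$.** Write $M'$ as a convex combination of products of $\ell$ members of $\mathcal C_s$, and pad with labels $I$.

The second case is possible because these combinations form a convex set whose closure contains every propagator of duration $\ell s$. That convex set therefore contains $\mathcal C_{\ell s}$.

We first build the scalar transfers. Let $y_k$ be the part of degree less than $2\ell$ in the power series
$$1-(1-\xi)^{2^{-k}}.$$
Its coefficients are nonnegative, and $y_0=\xi$. The polynomial
$$x_k=(1-y_{k+1})^2-(1-y_k)$$
is the part of $y_{k+1}^2$ of degree at least $2\ell$. It is nonzero and has nonnegative coefficients.

Start with one vertex carrying a loop $y_0$. At stage $k$, replace each vertex $v$ and its loop $y_k$ by:

- vertices $v'$ and $v''$, each carrying a loop $y_{k+1}$;
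- a plain edge $v'\to v''$ of weight $1$;
- a return edge $v''\to v'$ with scalar transfer $x_k$.

Other edges that entered $v$ now enter $v'$, and those that left $v$ now leave $v''$. The new diagonal block of $I-H$ is
$$\begin{pmatrix}1-y_{k+1}&-1\\-x_k&1-y_{k+1}\end{pmatrix}.$$
Its determinant is $1-y_k$, and the $(1,2)$ entry of its inverse is $1/(1-y_k)$. By the Schur complement formula, $\det(I-H)$ remains $1-\xi$. The plain edges form a path through all vertices, and the first return edge closes that path.

Stop when the loops are $y_k$ with $\eta=2^{-k}$ small. For $1\le j<2\ell$, the coefficient of $\xi^j$ in $y_k$ is
$$c_j=\frac\eta j\prod_{i=1}^{j-1}(1-\eta/i)=\frac\eta j\,(1+O(\eta)).$$
Put $f=\sum_{j<\ell}c_j\xi^j$. Give every return edge the matrix transfer $0$, and every loop the matrix transfer
$$Y=fM-f^2UV.$$
The coefficient of $\xi^j$ in $Y$, divided by $c_j$, is $M+O(\eta)$ for $j<\ell$ and $O(\eta)$ for $\ell\le j<2\ell$. For small $\eta$, the two cases above therefore realize all loops and return edges by paths of ticks. Inserting these paths changes neither determinant.

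Since the return edges have matrix transfer zero, $I-\tilde H$ is block triangular before the insertion. Its diagonal blocks are
$$I-Y=(I-fU)(I-fV),$$
and each has determinant $1$. ∎

## Appendix C: Derivation of the Lower Bounds

**Proposition C.1.** *Suppose that the library is frustrated and $\mathcal C_s$ contains a sum of two nilpotent members of $\mathcal A$. Then $\liminf\Lambda(T)/\ln T\ge1/s$.*

*Proof.* **Parameters.** Choose $\ell\geq2$ with $0\in\mathcal C_{\ell s}$, and fix the graph of Lemma B.5. Regard $\det(I-\tilde H)$ as a polynomial in the entries of the ticks' matrix transfers. Let $d_0$ bound its degree.

Fix $0<\varepsilon<1$ and an even integer $q$ with
$$\varepsilon q/2>(2d_0+4)\ell.$$
Apply Lemma B.4 to $(0,\ell)$ and to $(M',1)$ for every label $M'\ne I$. With the resulting $\psi$, choose an integer $h\ge(\deg\psi)/\varepsilon$ and put
$$\zeta=z^h\psi(z).$$
Finally, let $b\to\infty$, with $m=\lceil e^{\varepsilon b}\rceil$ and $n=hm$. Implied constants below do not depend on $b$.

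On $\Omega$, we have $|\psi|^m\le R^{\varepsilon n}$ and
$$|\zeta|^m\le K:=9e^{(1+\varepsilon)b}.$$
Let $F$ be the polynomial of Lemma B.2 for these $m$ and $K$.

**Realizing a tick.** Append idle delays $\psi$ to the gadgets of Lemma B.4. By (B.1), we obtain two kinds of gadget, each with $O(m)$ layers:

- for each label $M'$, a *pulse* with transfers $\zeta^m$ and $\zeta^mM'+O(e^{2b}n^{-q/2})$;
- an *eraser* with transfers $\zeta^{\ell m}$ and $O(e^{2\ell b}n^{-q/2})$.

For the label $I$, the pulse is an idle delay. For large $b$, the matrix transfer of an eraser has norm at most $1$.

Replace a tick with label $M'$ by branches of weights $F_j$. If $j<\ell m$, the branch is a pulse followed by the idle delay $\zeta^{j-m}$. Otherwise, it consists of $\lfloor j/(\ell m)\rfloor$ erasers followed by the idle delay $\zeta^{j\bmod\ell m}$. The scalar transfer is exactly $F(\zeta)$. On $\Omega$, the matrix transfer is

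$$\xi M'+O(e^{4\ell b}n^{-q/2}),\qquad \xi=\sum_{j<\ell m}F_j\zeta^j=O(e^{2\ell b}).\tag{C.1}$$

The function $\xi$ is the same for every tick.

**Number of layers.** Long branches with the same residue modulo $\ell m$ can share one chain of erasers and one final idle delay, entering the chain at different points. Each chain has $O(J)$ layers. The short branches use $O(m^2)$ layers in total. Since the number of ticks is fixed, the circuit has
$$O(mJ)=O(m^3K)=O(e^{(1+4\varepsilon)b})$$
layers.

**Spectrum.** By Lemma B.5, the scalar determinant is $1-F(\zeta)$. In $\Omega$, it vanishes exactly where $\zeta(z)=1$. The polynomial $\zeta$ is fixed, and $|\zeta(z)|<1$ for $|z|<1$. Its finitely many solutions of $\zeta(z)=1$ other than $z=1$ therefore lie outside the closed disk with diameter $[0,1]$. Since $R\to1$, they lie outside $\Omega$ for large $b$.

By Lemma B.5 and (C.1), the matrix determinant is
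$$1+O\big(e^{(2d_0+4)\ell b}n^{-q/2}\big)=1+o(1),$$
uniformly on $\Omega$. Lemma B.1 now gives a rate above $b/s$. Hence
$$\liminf_{T\to\infty}\frac{\Lambda(T)}{\ln T}\ge\frac1{(1+4\varepsilon)s}.$$
Let $\varepsilon\to0$. ∎

*Proof of Theorem 4.1(b).* By Lemma B.3, Proposition C.1 applies for large $s$ with both nilpotent matrices equal to zero. Lemma A.1 gives the upper bound. ∎

*Proof of Theorem 4.1(c).* By Lemma B.3, some propagator has negative trace, so $\tau_+<\infty$.

Fix $s>\tau_+$. The propagators of duration $s$ include $I$ and a matrix of negative trace. The nonempty convex set $\mathcal C_s$ is dense in their convex hull, so it contains a traceless matrix $M$.

A real traceless matrix has zero diagonal in some orthonormal basis. To see this, choose a unit vector on which its quadratic form vanishes, and continue on the orthogonal complement. In this basis, $M$ is the sum of its strictly upper and strictly lower triangular parts. Both are nilpotent, and both lie in $\mathcal A$ because the library is full.

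Apply Proposition C.1 and let $s\downarrow\tau_+$. Lemma A.1 gives the upper bound. ∎

*Proof of Theorem 4.1(a).* The function $\Lambda$ is nonnegative and nondecreasing. By Lemma A.2, it suffices to exceed each rate $\gamma\in(0,\sigma)$.

Apply Lemma B.3 to the unordered blocks alone, if there are any. It gives finitely many schedules of equal duration with a weighted average propagator that vanishes on those blocks. Append to each the same large number of repetitions of a schedule whose value in (6) exceeds $\gamma$. We obtain schedules of a common duration $s$ whose average propagator has norm less than $e^{-b}/10$, where $b=\gamma s$.

Put their gadgets (B.2) in parallel, with the same weights. The transfers have the form $(z^n,z^n\overline W(z))$. By (B.1) with $q=1$, on $\Omega$ we have
$$\|z^n\overline W(z)\|\le3e^b\|\overline W(1)\|+O(n^{-1/2})\le\tfrac12$$
for large $n$. Fix such an $n$, and choose $\ell$ with $3e^b2^{-\ell}<1$.

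Take $F$ from Lemma B.2 with $m=\ell n$ and $K=R^m$. Form a circuit with one vertex and loops of weights $F_j$. Loop $j$ consists of $\lfloor j/n\rfloor$ copies of the gadget above, followed by the idle delay $z^{j\bmod n}$. Then $H=F(z)$ and $\|\tilde H\|\le3e^b2^{-\ell}<1$ on $\Omega$. Lemma B.1 gives a rate above $\gamma$. ∎

## Appendix D: Derivation of Theorem 5.1

Identify the disagreement space with $\mathbf 1^\perp$. If edge $e$ has weight $c_e$, then $I-L_e/c_e$ transposes its endpoints. Since $\mathcal G$ is connected, these transpositions generate the symmetric group. Its action on $\mathbf 1^\perp$ is irreducible over $\mathbb C$, so $\mathcal F_{\mathcal G}$ is full.

**Lemma D.1.** *The library $\mathcal F_{\mathcal G}$ is ordered if and only if $\mathcal G$ is a path.*

*Proof.* On a path, the differences $x_{i+1}-x_i$ satisfy a linear differential equation with nonnegative off-diagonal coefficients. Thus nondecreasing states form an invariant cone.

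Any other connected graph has three vertices whose individual removal leaves it connected. For a cycle, take any three vertices. Otherwise, take three leaves of a spanning tree that has a vertex of degree at least three.

Call these vertices $1,2,3$. Run the layer containing all edges not incident to $i$. Its propagator converges to the orthogonal projection $\Pi_i$ onto the line through $\mathbf e_i-\mathbf 1/N$. The cosine between two of these vectors is $-1/(N-1)$, so
$$\Pi_1\Pi_2\Pi_3\Pi_1=-(N-1)^{-3}\,\Pi_1.$$
An invariant closed cone containing no line must therefore lie in $\ker\Pi_1$. It cannot have nonempty interior, so the library is frustrated. ∎

**Lemma D.2.** *For $\mathcal F_{\mathcal G}$, we have $\tau_-=\tau_+$.*

*Proof.* Fix $s,\eta>0$ with $s+\eta<\tau_+$. We must show that $\theta(s)>0$.

Put $k=N^2$. Since
$$e^{-aL_e}=I-\frac{1-e^{-2c_ea}}{2c_e}\,L_e,$$
we can choose $\phi>0$ such that each $B_e=I-\phi\tilde L_e$ is a propagator of duration at most $\eta/k$. For a word $w$ in the edges, let $B_w$ be the corresponding product. Then

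$$\operatorname{tr}(B_wG)\ge0\quad\text{if }|w|\le k\text{ and }G\text{ has duration at most }s.\tag{D.1}$$

If $|w|>k$, the products belonging to its prefixes of lengths $0,\dots,k$ are linearly dependent. One of them is therefore a linear combination of shorter ones. Substitute this relation and repeat. Only finitely many prefix relations are needed, so for some constant $C\geq1$,

$$B_w=\sum_v\kappa_{wv}B_v,\qquad |\kappa_{wv}|\le C^{|w|},\tag{D.2}$$

where $v$ ranges over subsequences of $w$ of length at most $k$.

Let $E$ be the propagator of a schedule of duration at most $\varepsilon$, with edge factors $u_e(\tau)\in[0,1]$. Since
$$-\sum_eu_e\tilde L_e=\sum_e\frac{u_e}{\phi}(B_e-I),$$
the time-ordered expansion gives
$$E=e^{-\mu}\sum_wa_wB_w.$$
Here $a_w\ge0$ is the iterated integral of the functions $u_e/\phi$ along $w$, with $a_\emptyset=1$, and $\mu=\sum_e\int u_e/\phi=O(\varepsilon)$.

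The product of iterated integrals is the sum over interleavings of their words. Thus, for fixed $v$ and $l$, the sum of $a_w$ over all words of length $|v|+l$ containing $v$ as a subsequence is at most $a_v\mu^l/l!$. Reducing the long words by (D.2) changes each coefficient $a_v$ by at most
$$a_v\sum_{l\ge1}C^{k+l}\frac{\mu^l}{l!}.$$

Choose $\varepsilon$, independently of the schedule, so small that this is at most $a_v/2$ and $e^{-\mu}\ge1/2$. Then $E$ is a nonnegative combination of the $B_v$ with $|v|\le k$, in which the empty word has coefficient at least $1/4$. By (D.1),
$$\operatorname{tr}(EG)\ge\tfrac14\operatorname{tr}G$$
whenever $G$ has duration at most $s$. Removing pieces of duration at most $\varepsilon$ one at a time yields
$$\theta(s)\ge4^{-\lceil s/\varepsilon\rceil}(N-1)>0.\qquad ∎$$

Theorem 5.1 now follows from Lemmas D.1 and D.2 and Theorem 4.1(a) and (c). ∎
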